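# A Short Convergence Proof for the Gaussian Mixture Model of Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives an elementary proof of the approximation theorem of Song and Li for their finite Gaussian mixture model of evolutionary algorithms. The theorem concerns the infinite population recursion with proportional selection and Gaussian mutation, started from a continuous density with compact support. It states that the $L^1$ error of the model, with all mixture components kept, can be made arbitrarily small over any fixed number of generations. We write the mixture as the integral of a step function and apply dominated convergence, so that no result from approximation theory is needed. The proof covers every bounded, continuous, strictly positive fitness function, and one explicit sequence of parameters serves for all of them. It also avoids a step of the original argument that is false as stated, namely uniform approximation of the fitness function on the whole space.

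**Keywords:** Evolutionary Algorithm; Infinite Population Model; Gaussian Mixture; Dominated Convergence

## 1. INTRODUCTION

An evolutionary algorithm on a continuous search space is often studied through a deterministic recursion for the density of its population. In the model of Qi and Palmieri [8], one generation multiplies the density by the fitness function, normalizes the product, and convolves it with the mutation density. The recursion is easy to write down, but its iterates can rarely be computed in closed form.

Song and Li [10] made it computable by replacing the initial density $f_0$ and the fitness function $g$ with finite Gaussian mixtures built from samples on a lattice. All later densities are then finite Gaussian mixtures too. Their main result [10, Theorem 9] justifies this replacement. It assumes that $f_0$ is continuous with compact support, and that $g\in C^2\cap W^2_\infty$ lies between two positive constants. It concludes that suitable sampling parameters keep the $L^1$ error below a given tolerance up to a given generation.

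Their argument imports three results: a fact extracted from a proof of Park and Sandberg [7], an error estimate of Maz'ya and Schmidt for infinite Gaussian sums [4], and a truncation estimate from [5]. These are combined with a recursive bound involving $\|g-\hat g\|_\infty$, where $\hat g$ is the mixture that replaces $g$. However, a finite Gaussian mixture vanishes at infinity and $g$ does not, so this norm cannot be made arbitrarily small.

In this paper we ask less of $\hat g$. It is enough that $\hat g$ converge to $g$ pointwise and stay bounded. Both properties follow from one integral representation of the sampling formula, which also takes care of $f_0$. The theorem then follows by induction on the generation. We keep the sampling formula, the recursion, the assumption on $f_0$ and the conclusion of [10]. Of $g$ we require only that it be bounded, continuous and strictly positive.

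Section 2 discusses earlier work, and Section 3 recalls the model. Section 4 contains the whole proof. Section 5 compares it with the original argument, and Section 6 concludes.

## 2. RELATED WORK

The closest work is [10], to which the model and the theorem are due. We also take from it the separate treatment of selection and mutation, the splitting of the error of a product into two terms, and the observation that mutation cannot increase an $L^1$ error. We know of no later proof of the theorem. A later paper by the same authors [11] criticizes the derivation in [8] of the recursion as a large population limit. That question does not arise here, because the theorem compares two deterministic recursions.

Approximation by mixtures is a classical subject. The usual method, as in Park and Sandberg [7] and Nguyen et al. [6], first smooths the target by convolution and then approximates the convolution by a finite sum. Convergence of sampling series at points of continuity is also well known; see Butzer, Ries and Stens [2]. Our Theorem 1 is a statement of this familiar type, arranged so that smoothing, discretization and truncation are handled in one limit. The passage from pointwise to $L^1$ convergence in Corollary 1 is Scheffé's argument [9].

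The same kind of recursion occurs in Bayesian filtering and in Feynman–Kac models [3], with a likelihood or potential in place of the fitness function. Gaussian sum filters go back to Sorenson and Alspach [12], and Ali-Löytty [1] proves convergence results for one such filter. In Bayesian stability theory it is known that an error in the likelihood need only be small on average under the prior. For example, Sprungk [13, Theorem 8] bounds the total variation error of a posterior in terms of the prior-weighted $L^1$ error of the log-likelihood. Our Theorem 2 rests on the same principle.

We claim none of these techniques as new. Our contribution is to reduce the theorem of [10] to them in a short and complete proof, which assumes none of the results cited in this section.

## 3. THE GAUSSIAN MIXTURE MODEL

### 3.1 Notations and Preliminaries

All integrals are over $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, $*$ for convolution, and $a^+=\max(a,0)$. The normal density with mean $\mu$ and covariance $\Sigma$ is $f_N(\mu,\Sigma)$. The standard normal density is
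$$\phi(t)=(2\pi)^{-d/2}e^{-\|t\|^2/2},$$
and the mutation density is $w=f_N(\mu_w,\Sigma_w)$.

Our standing assumptions are
$$g:\mathbb R^d\to(0,\infty)\text{ is bounded and continuous},\tag{1}$$
$$f_0\text{ is a continuous probability density with compact support}.\tag{2}$$
Both hold under the hypotheses of [10, Theorem 9].

The population densities are defined by
$$f_{l+1}=\frac{f_l\,g}{\int f_l\,g}*w,\qquad l=0,1,2,\dots\tag{3}$$
By (1) and induction, every denominator is finite and positive, and every $f_l$ is a probability density.

The proof uses three textbook facts:

- the dominated convergence theorem;
- the convergence of Riemann sums of a continuous function with compact support;
- the inequality $\|a*w\|_1\le\|a\|_1$, which follows from Tonelli's theorem and $\int w=1$.

### 3.2 The Approximated System

Given parameters $r,h,D>0$, the sampling formula of [10, Eq. (7)] replaces a function $u$ by
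$$\hat u=\sum_{z\in\mathbb Z^d,\ hz\in[-r,r]^d}h^d\,u(hz)\,f_N\!\left(hz,\tfrac{Dh^2}{2}I_d\right).\tag{4}$$
Applying it to $f_0$ and $g$ gives nonnegative mixtures $\hat f_0$ and $\hat g$. Later generations involve no further sampling. They are defined by
$$\hat f_{l+1}=\frac{\hat f_l\,\hat g}{\int \hat f_l\,\hat g}*w,\tag{5}$$
provided that the denominator is positive.

A product of two normal densities is a positive multiple of a normal density, and their convolution is a normal density. Hence each $\hat f_l$ is a finite Gaussian mixture. The coefficient formulas of [10, Theorem 2] are (5) written out term by term, so they describe the same functions. We work with (5) directly.

## 4. APPROXIMATION ERROR ANALYSIS

For both $f_0$ and $g$ we choose
$$r=n,\qquad h=n^{-2},\qquad D=2n^2,\qquad n=1,2,\dots\tag{6}$$
The Gaussians in (4) then have covariance $n^{-2}I_d$. Their width $1/n$ tends to zero, and the lattice spacing tends to zero faster. Everything with a hat depends on $n$, and all limits in this section are taken as $n\to\infty$.

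### 4.1 Approximation Errors of $f_0$ and $g$

One statement covers both functions.

**Theorem 1.** *Let $u:\mathbb R^d\to\mathbb R$ be bounded and continuous, and let $\hat u$ be given by (4) and (6). Then for every $x\in\mathbb R^d$,*
$$\hat u(x)\to u(x),\qquad\text{and}\qquad|\hat u(x)|\le(2e)^{d/2}\|u\|_\infty\ \text{ for all }n.$$

*Proof.* Fix $x$. Let $u_n$ equal $u$ on $[-n,n]^d$ and zero elsewhere. The substitution $s=n(hz-x)$ turns (4) into
$$\hat u(x)=\sum_{s\,\in\,n^{-1}\mathbb Z^d-nx}n^{-d}\,u_n(x+s/n)\,\phi(s).$$
The cubes $s+[0,1/n)^d$ partition $\mathbb R^d$, and each has volume $n^{-d}$. For $t\in\mathbb R^d$, let $t_n$ be the corner $s$ of the cube containing $t$. Then
$$\hat u(x)=\int u_n(x+t_n/n)\,\phi(t_n)\,dt,\qquad\|t_n-t\|\le\sqrt d/n.\tag{7}$$

For each $t$ we have $t_n\to t$ and $x+t_n/n\to x$, so the integrand tends to $u(x)\phi(t)$. Since $\|t\|^2\le2\|t_n\|^2+2d$, the absolute value of the integrand is at most
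$$\|u\|_\infty\,(2\pi)^{-d/2}\,e^{d/2}\,e^{-\|t\|^2/4}.$$
This function has integral $(2e)^{d/2}\|u\|_\infty$, which proves the bound. Dominated convergence gives $\hat u(x)\to u(x)\int\phi=u(x)$. □

For the initial density the total mass converges as well, and this gives convergence in $L^1$.

**Corollary 1.** *Under (2) and (6), $\|\hat f_0-f_0\|_1\to0$.*

*Proof.* Once $[-n,n]^d$ contains the support of $f_0$, integrating (4) gives $\int\hat f_0=\sum_{z\in\mathbb Z^d}h^df_0(hz)$. This Riemann sum tends to $\int f_0=1$. Now write
$$\|\hat f_0-f_0\|_1=\Big(\int\hat f_0-1\Big)+2\int(f_0-\hat f_0)^+.$$
The last integrand lies between $0$ and $f_0$, and it tends to zero pointwise by Theorem 1. By dominated convergence its integral tends to zero. □

### 4.2 Propagation Error

We next show that convergence passes from one generation to the following one.

**Theorem 2.** *Assume (1), (2) and (6), and fix $l\ge0$. Suppose that $\hat f_l$ is defined for all large $n$ and that $\|\hat f_l-f_l\|_1\to0$. Then the same holds with $l+1$ in place of $l$.*

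*Proof.* Put $C=(2e)^{d/2}\|g\|_\infty$. By Theorem 1, both $g$ and $\hat g$ take values in $[0,C]$, and $\hat g\to g$ pointwise. Since $\hat f_l\hat g-f_lg=(\hat f_l-f_l)\hat g+f_l(\hat g-g)$,
$$\|\hat f_l\hat g-f_lg\|_1\le C\,\|\hat f_l-f_l\|_1+\int f_l\,|\hat g-g|\ \longrightarrow\ 0.\tag{8}$$
Here the integral tends to zero by dominated convergence, with dominating function $Cf_l$.

By (8), $\int\hat f_l\hat g\to\int f_lg>0$. Thus $\hat f_{l+1}$ is defined for all large $n$, and dividing by these integrals preserves the convergence in (8). Convolution with $w$ does not increase the $L^1$ norm, so
$$\|\hat f_{l+1}-f_{l+1}\|_1\le\left\|\frac{\hat f_l\hat g}{\int\hat f_l\hat g}-\frac{f_lg}{\int f_lg}\right\|_1\longrightarrow0.\qquad\square$$

### 4.3 Overall Error

We now obtain the main result, which contains [10, Theorem 9].

**Theorem 3.** *Let $g$ satisfy (1), let $f_0$ satisfy (2), and let $\epsilon>0$ and $k\in\mathbb N$. For every sufficiently large $n$, the model (4)–(5) with parameters $r=n$, $h=n^{-2}$, $D=2n^2$ for both $f_0$ and $g$ is defined through generation $k$ and satisfies*
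$$\|f_l-\hat f_l\|_1<\epsilon\qquad\text{for }l=0,1,\dots,k.$$

*Proof.* By Corollary 1, Theorem 2 and induction on $l$, each of these $k+1$ errors is defined for large $n$ and tends to zero. Hence so does their maximum. □

Formula (4) need not give $\hat f_0$ total mass exactly one. If one prefers to normalize it, Theorem 3 still holds, because the normalizing factor tends to $1$ and cancels in (5).

## 5. COMPARISON WITH THE ORIGINAL ARGUMENT

The table shows what replaces each part of the analysis in [10].

| Task | In [10] | Here |
|---|---|---|
| Approximating $g$ | Maz'ya–Schmidt estimate with saturation and derivative terms | Dominated convergence in (7) |
| Passing to a finite sum | Truncation estimate from [5] | Already included in (7) |
| Approximating $f_0$ | Fact extracted from the proof in [7] | The same formula (7), with Scheffé's argument |
| Passing to later generations | Explicit error recurrence and its solution | Induction using (8) |

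The difference also affects correctness. In [10] the fitness function satisfies $0<g_{\min}\le g\le g_{\max}$, and the propagation bound [10, Eq. (29)] is
$$\|f_{l+1}-\hat f_{l+1}\|_1\le\frac{2g_{\max}}{g_{\min}}\|f_l-\hat f_l\|_1+\frac{2}{g_{\min}}\|g-\hat g\|_\infty.\tag{9}$$
Theorem 7 of [10] asserts that $\|g-\hat g\|_\infty$ can be made arbitrarily small. But $\hat g(x)\to0$ as $\|x\|\to\infty$, so
$$\|g-\hat g\|_\infty\ge g_{\min}$$
for every choice of $r$, $h$ and $D$. The constant function $g=1$ is already a counterexample. The last term of (9) is therefore at least $2$, which is the largest possible $L^1$ distance between probability densities.

The estimate of Maz'ya and Schmidt concerns the infinite lattice sum and is not at fault. What fails is the claim that truncating this sum causes a uniformly small error on all of $\mathbb R^d$. In (8) the error $|\hat g-g|$ is instead weighted by the fixed integrable function $f_l$, so distant regions contribute little. Theorem 3 shows that the main theorem of [10] is true as stated.

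## 6. CONCLUSION

We have proved the approximation theorem of Song and Li from the integral representation (7) and the estimate (8). The proof needs no derivatives of the fitness function and no uniform positive lower bound on it.

Like the original theorem, Theorem 3 is qualitative. It does not say how large $n$ must be, and it does not cover finite populations or the discarding of mixture components. The parameters (6) were chosen to keep the proof short, and they give $\hat g$ a total of $(2n^3+1)^d$ components. Finding economical parameters with explicit error bounds is a natural direction for further work.

## 7. REFERENCES

[1] S. Ali-Löytty. On the convergence of the Gaussian mixture filter. Research report, Tampere University of Technology.

[2] P. L. Butzer, S. Ries, and R. L. Stens. Approximation of continuous and discontinuous functions by generalized sampling series. *Journal of Approximation Theory*, 50(1):25–39, 1987.

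[3] P. Del Moral. *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, New York, 2004.

[4] V. Maz'ya and G. Schmidt. On approximate approximations using Gaussian kernels. *IMA Journal of Numerical Analysis*, 16(1):13–29, 1996.

[5] V. Maz'ya and G. Schmidt. *Approximate Approximations*. American Mathematical Society, Providence, R.I., 2007.

[6] T. Nguyen, F. Chamroukhi, H. D. Nguyen, and G. J. McLachlan. Approximation of probability density functions via location-scale finite mixtures in Lebesgue spaces. arXiv:2008.09787, 2020.

[7] J. Park and I. W. Sandberg. Universal approximation using radial-basis-function networks. *Neural Computation*, 3(2):246–257, 1991.

[8] X. Qi and F. Palmieri. Theoretical analysis of evolutionary algorithms with an infinite population size in continuous space. Part I: Basic properties of selection and mutation. *IEEE Transactions on Neural Networks*, 5(1):102–119, 1994.

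[9] H. Scheffé. A useful convergence theorem for probability distributions. *Annals of Mathematical Statistics*, 18(3):434–438, 1947.

[10] B. Song and V. O. K. Li. Gaussian mixture model of evolutionary algorithms. In *Proceedings of GECCO '14*, pages 1423–1430. ACM, 2014.

[11] B. Song and V. O. K. Li. A revisit of infinite population models for evolutionary algorithms on continuous optimization problems. arXiv:1509.07946, 2015.

[12] H. W. Sorenson and D. L. Alspach. Recursive Bayesian estimation using Gaussian sums. *Automatica*, 7(4):465–479, 1971.

[13] B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. arXiv:1906.07120, version of January 2020.
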